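# More Noise Can Mean Less Error: Balancing the Matrix Dirichlet Mechanism

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Matrix Dirichlet Mechanism privatizes a Markov chain by resampling every row of its transition matrix with the same concentration $k$. We ask whether giving some rows more noise can make the private stationary distribution more accurate, and we show that it can. For each $\xi\in(0,1/2)$ there are reversible chains with about $2k^2$ states on which the mechanism's $\ell_1$ error tends to its maximum value $2$. Halving the concentration of half of the rows reduces this error to $O(k^{\xi-1/2})$ without weakening Rényi privacy. The general remedy is to give row $i$ the concentration $K\pi_i$, which can be done privately when the stationary distribution $\pi$ is public or the data are flow-conserving counts. For every irreducible chain, this choice has mean squared $\ell_1$ error at most $V/(K-T)$ whenever $K>T$. Here $T$ is the largest commute time of the symmetrized chain, and $V\le T$ is a sum over its eigenvalues. The underlying $\chi^2$ bound is an equality for two states and is asymptotically exact for every reversible chain. The main tool is a Rayleigh monotonicity principle for Dirichlet noise.**

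## I. Introduction

Transition probabilities estimated from the behavior of users are sensitive. Fallin et al. [1], building on [2], protect them by replacing each row $P_i$ of a stochastic matrix with an independent Dirichlet vector of mean $P_i$ and concentration $k$. Smaller $k$ means more noise. They measure accuracy by the distance between the true stationary distribution $\pi$ and the private one $\tilde\pi$.

Benvenuti et al. [3] allow a separate concentration $k_i$ for each row, and their error bound improves when any $k_i$ is raised. It therefore appears that every row should receive as little noise as privacy permits. We ask whether this is true: *can extra noise in some rows make $\tilde\pi$ more accurate?*

It can, and the effect can be as large as possible. Noise that is unbiased in every entry can still push the chain steadily in one direction, like a ratchet. This is prevented by making the Dirichlet parameters $k_iP_{ij}$ conserve flow, that is, by taking $k_i\propto\pi_i$. We call this choice *balanced*. Our contributions are as follows:

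- We show that balanced noise obeys a Rayleigh principle. For a reversible chain, it never lowers the expected probability of reaching one state before returning to another (Theorem 1).
- Under balanced noise, we bound every moment of every ratio $\tilde\pi_y/\tilde\pi_x$ by that of a privatized two-state chain (Theorem 2).
- We bound the error of $\tilde\pi$ under balanced noise, with the exact leading constant for reversible chains (Theorem 3).
- We construct chains on which equal concentrations give asymptotically maximal error, while a noisier balanced choice gives vanishing error (Theorem 4).

The error bounds in [1, Theorem 3] and [3, Theorem 4] are proportional to a norm of the chain's fundamental matrix. For simple random walk on a $d$-dimensional torus with $n$ states, that norm is at least of order $n^{2/d}$. Our bound is $O(\sqrt{\log n/k})$ for $d=2$ and $O(1/\sqrt k)$ for $d\ge3$, once these quantities are small.

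The private chain is a random walk in a Dirichlet environment [6], and the closest results come from that literature. Sabot proved transience on transient symmetric graphs of bounded degree, for weights that are bounded above and below and have nonnegative divergence [4]. He also bounded moments of the stationary distribution on tori with $d\geq3$ [5]. These proofs use time reversal and Hölder's inequality along a flow. They determine exactly which moments are finite on $\mathbb Z^d$, which we do not, but their constants depend on the extreme weights. Our inequalities hold for all balanced weights on all finite graphs, and they are attained. To our knowledge they are new.

Several ingredients have precedents. Lemma 2 uses the loop expansion behind Wilson's algorithm [7], [8]. Enriquez and Sabot [9] expressed averaged Green functions through a different perturbed chain. Ray and Sen [10] used Rayleigh monotonicity on trees for a loop-contracting walk. The equality in (9) below is a form of an identity of Perrel and Sabot [11], which we rederive. Motion without mean local drift is known in other random environments [12].

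Section II gives background and states our problems. Section III treats privacy, and Section IV treats accuracy. Section V constructs the ratchet, and Section VI concludes.

*Notation:* Let $[n]=\{1,\dots,n\}$, with $n\ge2$. We write $\psi=\Gamma'/\Gamma$ and $(z)_a=z(z+1)\cdots(z+a-1)$. Gamma variables have unit scale. For a matrix $\beta$, we write $\beta_i$ for its $i$th row sum, except that $P_i$ denotes the $i$th row of $P$.

## II. Background and Problem Statements

### A. Markov Chains and Electrical Networks

All chains are irreducible. For a stochastic matrix $Q$ and states $x\ne y$, the *escape probability* $q_{xy}(Q)$ is the probability that the chain started at $x$ visits $y$ before returning to $x$.

A nonnegative matrix $\beta$ is *balanced* if its $i$th row sum equals its $i$th column sum for every $i$. If $\beta$ is irreducible, let $P[\beta]$ be the stochastic matrix with entries $\beta_{ij}/\beta_i$. Define

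$$C_{xy}(\beta)=\min\Big\{\tfrac12\sum_{i,j}\beta_{ij}(f_i-f_j)^2 \;\Big|\; f_x=1,\ f_y=0\Big\}.$$

This is the effective conductance of the network with conductances $(\beta_{ij}+\beta_{ji})/2$. The next lemma is standard; see [13, Ch. 9] and [14].

**Lemma 1.** Let $\alpha$ be nonnegative and irreducible, and let $\beta$ be balanced with $\beta\ge\alpha$ entrywise. Then

$$\beta_x\,q_{xy}(P[\beta])=\beta_y\,q_{yx}(P[\beta])\ge C_{xy}(\alpha).$$

Equality holds if $\beta=\alpha$ is symmetric.

*Proof.* Let $h_i$ be the probability of hitting $x$ before $y$ from $i$, and set $g_i=\sum_j\beta_{ij}(h_i-h_j)$. Then $g_x=\beta_xq_{xy}$, $g_y=-\beta_yq_{yx}$, and $g$ vanishes elsewhere. Balance gives $\sum_ig_i=0$ and

$$g_x=\sum_ih_ig_i=\tfrac12\sum_{i,j}\beta_{ij}(h_i-h_j)^2\ge C_{xy}(\alpha).$$

If $\beta=\alpha$ is symmetric, then $h$ is the minimizer. □

Applying Lemma 1 to the stationary flow of any $Q$ gives

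$$\pi_y(Q)/\pi_x(Q)=q_{xy}(Q)/q_{yx}(Q).\tag{1}$$

For a chain $P$ with stationary distribution $\pi$, the *symmetrized chain* is $\bar P_{ij}=\frac12(P_{ij}+\pi_jP_{ji}/\pi_i)$. It equals $P$ when $P$ is reversible. Let $T_{xy}$ be its expected round-trip time between $x$ and $y$, and let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ be its eigenvalues. Set

$$T=\max_{x\ne y}T_{xy},\qquad V=\sum_{j=2}^n\frac{1+\lambda_j}{1-\lambda_j}.$$

The eigentime identity states that $\sum_{x\ne y}\pi_x\pi_yT_{xy}=2\sum_{j\ge2}(1-\lambda_j)^{-1}$; see [13]. Hence

$$V=\sum_{x\ne y}\pi_x(\pi_yT_{xy}-1)\le T.\tag{2}$$

### B. Dirichlet Matrices

For an irreducible nonnegative matrix $\alpha$, we write $\tilde P\sim\mathrm{Dir}(\alpha)$ if the rows of $\tilde P$ are independent and row $i$ is Dirichlet with parameters $(\alpha_{ij})_j$. Zero entries stay zero, and the support is regarded as public. We write $\mathrm E_\alpha$ for expectation under this law, so that $\mathrm E_\alpha[\tilde P]=P[\alpha]$.

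For a nonnegative integer matrix $N$ supported within the support of $\alpha$, put $Q^N=\prod_{i,j}Q_{ij}^{N_{ij}}$. The form of the Dirichlet density gives, for $f\ge0$,

$$\mathrm E_\alpha[\tilde P^Nf(\tilde P)]=\mathrm E_\alpha[\tilde P^N]\;\mathrm E_{\alpha+N}[f(\tilde P)].\tag{3}$$

### C. Differential Privacy

Let $\mathrm D_\gamma$ denote Rényi divergence of order $\gamma>1$. If $\mathrm D_\gamma\le\epsilon$ between the output laws of all adjacent inputs, then the mechanism is $\big(\epsilon+\frac{\log(1/\delta)}{\gamma-1},\delta\big)$-differentially private for every $\delta\in(0,1)$ [15].

### D. Problem Statements

**Problem 1.** *Determine how privacy depends on the concentrations of the individual rows.*

**Problem 2.** *Find concentrations under which the error of $\tilde\pi$ has a sharp bound that requires no lower bound on the entries of $P$.*

**Problem 3.** *Decide whether lowering some of the concentrations can reduce that error.*

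## III. The Balanced Mechanism and Its Privacy

**Definition 1.** Given $k_1,\dots,k_n>0$, set $\alpha_{ij}=k_iP_{ij}$ and release $\tilde P\sim\mathrm{Dir}(\alpha)$. The mechanism is *balanced at $P$* if $\alpha$ is balanced. Equivalently, $k_i=K\pi_i$ for all $i$, where $K=\sum_ik_i$. ◊

The mechanism of [1] has $k_i\equiv k$, so it is balanced exactly when $P$ is doubly stochastic. The next result solves Problem 1. Part (ii) is a bound of the type given in [16].

**Proposition 1.** Fix $\gamma>1$.

(i) Let the $k_i$ be public. For any two inputs $P,Q$ with the same support, $\mathrm D_\gamma$ between the output laws is nondecreasing in each $k_i$.

(ii) Let $F,F'$ be count matrices with the same support and nonzero entries at least $F_{\min}$. Suppose that $F-F'$ has Frobenius norm at most $\sigma<F_{\min}/(\gamma-1)$. Then, for every $\kappa>0$,

$$\mathrm D_\gamma\big(\mathrm{Dir}(\kappa F)\,\|\,\mathrm{Dir}(\kappa F')\big)\le\tfrac\gamma2\kappa^2\sigma^2\,\psi'\big(\kappa(F_{\min}-(\gamma-1)\sigma)\big).$$

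*Proof.* For parameters $\alpha,\alpha'$, let $\alpha(t)=\alpha'+t(\alpha-\alpha')$ and

$$g(t)=\sum_{i,j}\log\Gamma(\alpha_{ij}(t))-\sum_i\log\Gamma(\alpha_i(t)),$$

where the first sum is over the support. The divergence is finite exactly when $\alpha(\gamma)$ is positive on the support. In that case it equals

$$\frac{g(\gamma)-\gamma g(1)+(\gamma-1)g(0)}{\gamma-1}=\int_0^\gamma\min\Big\{t,\frac{\gamma-t}{\gamma-1}\Big\}\,g''(t)\,dt.$$

In (i), finiteness does not depend on the $k_i$, and the row sums are constant in $t$. Thus $g''$ is a sum of terms $(P_{ij}-Q_{ij})^2k_i^2\psi'(k_ip)$ with $p>0$ independent of $k_i$. The factor $k^2\psi'(kp)=\sum_{r\ge0}(p+r/k)^{-2}$ increases with $k$.

In (ii), discard the nonpositive row-sum terms of $g''$. The function $\psi'$ is decreasing, and the kernel has integral $\gamma/2$. □

Balance can therefore be achieved privately in two settings. If $\pi$ is public, the choice $k_i=k\pi_i/\max_j\pi_j$ is at least as Rényi private as $k_i\equiv k$, under any adjacency relation. If $P=P[F]$ is built from counts of round trips, then $F$ is balanced, and $\mathrm{Dir}(\kappa F)$ is a balanced mechanism with the guarantee in (ii). This second setting requires no public knowledge of $\pi$.

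## IV. Accuracy of the Balanced Mechanism

This section solves Problem 2. Fix $x\ne y$ and write

$$\tilde q_{xy}=q_{xy}(\tilde P),\qquad \rho_x=1-\tilde q_{xy},\qquad \rho_y=1-\tilde q_{yx}.$$

### A. The Bias Is a Circulation

We first show that averaging over the noise amounts to adding a random balanced matrix to the parameters. This step does not require $\alpha$ to be balanced.

**Lemma 2.** Fix integers $a,b\ge0$ and let $\Phi=\rho_x^a\rho_y^b$. There are weights $w_N\ge0$, indexed by balanced integer matrices $N\ge0$ with row sums $N_x=a$ and $N_y=b$, such that

$$\mathrm E_\alpha[\Phi]=\sum_Nw_N,\qquad \mathrm E_\alpha[\Phi\,\tilde q_{xy}]=\sum_Nw_N\,q_{xy}(P[\alpha+N]).$$

The second formula also holds for $q_{yx}$, with the same weights.

*Proof.* Let $Q$ range over stochastic matrices with the support of $\alpha$. Let $U=[n]\setminus\{x,y\}$, let $Q_U$ be the restriction of $Q$ to $U$, and set $d(Q)=\det(I-Q_U)$, with $d=1$ if $U$ is empty. By irreducibility, $Q_U$ has spectral radius less than $1$, so

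$$\frac1{d(Q)}=\exp\Big(\sum_{r\ge1}\frac{\operatorname{tr}Q_U^r}{r}\Big).$$

Each trace is a sum over closed walks in $U$. Similarly, $1-q_{xy}(Q)$ is a sum over closed walks that leave $x$ exactly once and avoid $y$, and symmetrically for $1-q_{yx}(Q)$. The edge counts of a closed walk form a balanced matrix. Therefore

$$\frac{\Phi}{d(\tilde P)}=\sum_Nc_N\tilde P^N,\qquad c_N\ge0,\tag{4}$$

where $N$ ranges over the matrices in the statement that are supported within the support of $\alpha$.

Next, let $h_j$ be the probability under $Q$ of hitting $y$ before $x$ from $j\in U$. Then $(I-Q_U)h=(Q_{iy})_{i\in U}$. By Cramer's rule, $d(Q)h_j$ is a determinant whose $i$th row is affine in row $i$ of $Q$, for $i\in U$. Hence

$$d(Q)\,q_{xy}(Q)=Q_{xy}\,d(Q)+\sum_{j\in U}Q_{xj}\,d(Q)h_j$$

is affine in each row of $Q$ separately. The same is true of $d$ and of $d\,q_{yx}$. Since the rows of $\tilde P$ are independent, each of these three functions $f$ satisfies

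$$\mathrm E_{\alpha+N}[f(\tilde P)]=f(P[\alpha+N]).$$

Multiply (4) by $f(\tilde P)\ge0$, take expectations term by term, and apply (3). This proves the lemma with $w_N=c_N\,\mathrm E_\alpha[\tilde P^N]\,d(P[\alpha+N])$. □

For the rest of this section, assume that the mechanism is balanced at $P$, and write $C=C_{xy}(\alpha)$. The commute-time identity [13, Ch. 10] gives $C=K/T_{xy}$, and Lemma 1 gives $C\le\min\{k_x,k_y\}$.

Each matrix $\alpha+N$ in Lemma 2 is now balanced and dominates $\alpha$. Its row sums at $x$ and $y$ are $k_x+a$ and $k_y+b$. Applying Lemma 1 to each term yields, for all $a,b\ge0$,

$$(k_x+a)\,\mathrm E[\rho_x^a\rho_y^b\,\tilde q_{xy}]=(k_y+b)\,\mathrm E[\rho_x^a\rho_y^b\,\tilde q_{yx}]\ \ge\ C\,\mathrm E[\rho_x^a\rho_y^b].\tag{5}$$

The remaining results of this section all follow from (5).

### B. Escape Probabilities

Let $B_x\sim\mathrm{Beta}(C,k_x-C)$ and $B_y\sim\mathrm{Beta}(C,k_y-C)$ be independent, with $\mathrm{Beta}(C,0)=1$. These are the off-diagonal entries obtained by privatizing the two-state chain with concentrations $k_x,k_y$ and conductance $C$.

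**Theorem 1 (Rayleigh Principle).** Let the mechanism be balanced at $P$. For every integer $m\ge1$,

$$\mathrm E[(1-\tilde q_{xy})^m]\le\prod_{a=0}^{m-1}\Big(1-\frac C{k_x+a}\Big)=\mathrm E[(1-B_x)^m].\tag{6}$$

In particular, $\mathrm E[\tilde q_{xy}]\ge q_{xy}(\bar P)$, and if $C>1$, then

$$\mathrm E[1/\tilde q_{xy}]\le\frac{k_x-1}{C-1}.\tag{7}$$

*Proof.* With $b=0$, (5) gives $\mathrm E[\rho_x^{a+1}]\le\big(1-\frac{C}{k_x+a}\big)\mathrm E[\rho_x^a]$, and (6) follows by induction. For the first consequence, take $m=1$ and note that $C/k_x=q_{xy}(\bar P)$ by Lemma 1. For the second, sum (6) over $m\ge0$ and use $\mathrm E[1/B_x]=(k_x-1)/(C-1)$. □

Because (6) does not involve the number of states, it passes to infinite graphs.

**Corollary 1.** Let $\alpha$ be irreducible and balanced on an infinite, locally finite graph. Then (6) holds with $k_x=\alpha_x$, with $C$ the conductance from $x$ to infinity in the symmetrized network, and with $\tilde q_{xy}$ replaced by the probability of never returning to $x$. If that network is transient, then $\tilde P$ is almost surely transient.

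*Proof.* Take finite sets increasing to the whole graph, and merge the complement of each into one state $y$, discarding the loops at $y$. The merged weights are balanced at every other state, and hence at $y$. Merging entries of a Dirichlet vector adds their parameters, so Theorem 1 applies. The escape probabilities and conductances decrease to the stated limits. If $C>0$, the product in (6) tends to $0$ as $m\to\infty$. □

For balanced weights, this removes the bounds on degrees and weights from [4, Theorem 2(i)]. On $\mathbb Z^3$ with equal weights of any size, it shows that the averaged return probability is at most that of simple random walk.

### C. The Stationary Distribution

**Theorem 2 (Two-State Comparison).** Let the mechanism be balanced at $P$. For every real $s$ with $|s|<C$,

$$\mathrm E\Big[\Big(\frac{\tilde\pi_y}{\tilde\pi_x}\Big)^s\Big]\le\mathrm E\Big[\Big(\frac{B_x}{B_y}\Big)^s\Big]=\frac{\Gamma(C+s)\Gamma(C-s)}{\Gamma(C)^2}\cdot\frac{\Gamma(k_x)\Gamma(k_y)}{\Gamma(k_x+s)\Gamma(k_y-s)},\tag{8}$$

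with equality if $n=2$. For $|s|\ge C$, the right-hand expectation is infinite unless the Beta variable raised to a negative power is degenerate, and the inequality still holds. Moreover, $\log(\tilde\pi_y/\tilde\pi_x)$ has mean $\psi(k_y)-\psi(k_x)$ and variance at most $2\psi'(C)-\psi'(k_x)-\psi'(k_y)$.

*Proof.* Let $G_x,G_y$ be Gamma variables with shapes $k_x,k_y$, independent of each other and of $\tilde P$. Set $H=G_x\tilde q_{xy}$ and $H'=G_y\tilde q_{yx}$. For $u,v\ge1$, define the continuously differentiable function

$$\Lambda(u,v)=\mathrm E\big[e^{-(u-1)H-(v-1)H'}\big].$$

Let $p_a(u)=u^{-k_x}(k_x)_a(1-1/u)^a/a!$. The binomial series gives

$$\mathrm E[e^{-(u-1)H}\mid\tilde P]=(1+(u-1)\tilde q_{xy})^{-k_x}=\sum_{a\ge0}p_a(u)\rho_x^a,$$

$$-u\,\partial_u(1+(u-1)\tilde q_{xy})^{-k_x}=\sum_{a\ge0}p_a(u)(k_x+a)\rho_x^a\,\tilde q_{xy}.$$

The same expansions hold for $H'$. All coefficients are nonnegative, so (5) implies

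$$-u\,\partial_u\Lambda=-v\,\partial_v\Lambda\ge C\Lambda.$$

Thus $\Lambda$ is constant along the curves $uv=\text{const}$. Integrating the inequality gives

$$\Lambda(u,v)=\Lambda(1,uv)\le(uv)^{-C}.\tag{9}$$

With $u=1+t$ and $v=1+r$, the equality in (9) reads

$$\mathrm E[e^{-tH}e^{-rH'}]=\mathrm E[e^{-t(1+r)H'}e^{-rH'}].$$

By uniqueness of Laplace transforms in $t$, for every $s>0$,

$$\mathrm E[H^se^{-rH'}]=(1+r)^s\,\mathrm E[(H')^se^{-rH'}].$$

Multiply by $r^{s-1}/\Gamma(s)$ and integrate over $r>0$. This gives

$$\mathrm E[(H/H')^s]=\mathrm E[(1+G/H')^s],$$

where $G$ is an independent Gamma variable of shape $s$. For each $z>0$, the function

$$h\mapsto(1+z/h)^s=\exp\Big(s\int_0^\infty\frac{1-e^{-zt}}t\,e^{-ht}\,dt\Big)$$

is the Laplace transform of a positive measure, as expanding the exponential shows. By (9), $\mathrm E[e^{-tH'}]\le(1+t)^{-C}=\mathrm E[e^{-tG'}]$, where $G'$ is an independent Gamma variable of shape $C$. Hence, for $0<s<C$,

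$$\mathrm E[(H/H')^s]\le\mathrm E[(1+G/G')^s]=\frac{\Gamma(C+s)\Gamma(C-s)}{\Gamma(C)^2}.$$

The last step holds because $G'/(G+G')\sim\mathrm{Beta}(C,s)$.

By (1), $H/H'=(G_x/G_y)(\tilde\pi_y/\tilde\pi_x)$, and these factors are independent. Dividing by $\mathrm E[G_x^s]\,\mathrm E[G_y^{-s}]$ proves (8) for $0<s<C$. Exchanging $x$ and $y$ handles $s<0$. If $n=2$, then $(\tilde q_{xy},\tilde q_{yx})$ has the law of $(B_x,B_y)$.

For $s\ge C$, the right-hand expectation is infinite if $C<k_y$. If $C=k_y$, then (6) forces $\tilde q_{yx}=1$, so $H'$ has the law of $G'$. By (9), so does $H$. Thus $\mathrm E[\tilde q_{xy}^s]=\mathrm E[B_x^s]$ for all $s>0$, and equality holds. The case $s\le-C$ is symmetric.

Finally, the logarithms of the two sides of (8) are smooth near $s=0$ and agree there. Their first derivatives at $0$ are therefore equal, and their second derivatives are ordered. □

To bound the total error, let $\chi^2=\sum_i(\pi_i-\tilde\pi_i)^2/\tilde\pi_i$.

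**Theorem 3.** Fix an irreducible $P$ and set $k_i=K\pi_i$, with $K>T$. Then

$$\mathrm E\big[\|\tilde\pi-\pi\|_1^2\big]\le\mathrm E[\chi^2]\le\frac V{K-T}.\tag{10}$$

The second inequality is an equality if $n=2$. If $P$ is reversible, then $K\,\mathrm E[\chi^2]\to V$ as $K\to\infty$.

*Proof.* The first inequality is Cauchy–Schwarz. For the second, set $a=0$ in the equality in (5) and sum over $b\ge0$. Using (1), we find

$$k_x\,\mathrm E[\tilde\pi_y/\tilde\pi_x]=k_y-1+\mathrm E[1/\tilde q_{yx}].$$

Since $\chi^2=\sum_{x\ne y}(\pi_x^2\tilde\pi_y/\tilde\pi_x-\pi_x\pi_y)$, we obtain the exact formula

$$K\,\mathrm E[\chi^2]=\sum_{x\ne y}\pi_x\big(\mathrm E[1/\tilde q_{yx}]-1\big).\tag{11}$$

By (7) and $C=K/T_{xy}$,

$$\mathrm E[1/\tilde q_{yx}]-1\le\frac{k_y-C}{C-1}=\frac{K(\pi_yT_{xy}-1)}{K-T_{xy}}.$$

The numerator is nonnegative, so we may replace $T_{xy}$ by $T$ in the denominator. Now (2) gives (10). These steps are equalities when $n=2$.

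As $K\to\infty$, $\tilde P\to P$ in probability. If $P$ is reversible, Fatou's lemma gives

$$\liminf\mathrm E[1/\tilde q_{yx}]\ge1/q_{yx}(P)=\pi_yT_{xy}.$$

By (2) and (11), $\liminf K\,\mathrm E[\chi^2]\ge V$. □

**Corollary 2.** Let $P$ be doubly stochastic and irreducible. Let $R$ be the largest effective resistance of the network with conductances $(P_{ij}+P_{ji})/2$. For $k>R$, the unmodified mechanism of [1] satisfies

$$\mathrm E\big[\|\tilde\pi-\pi\|_1^2\big]\le\frac R{k-R}.$$

*Proof.* Here $K=nk$ and $V\le T=nR$. □

On a torus, $R=O(\log n)$ for $d=2$ and $R=O(1)$ for fixed $d\ge3$ [13, Ch. 10]. If every entry of $P$ is $1/n$, then $R=2$. The mean squared error is then at most $2/(k-2)$ for all $n$, even though for $n\gg k$ each private row has nearly all of its mass on a vanishing fraction of the states.

## V. Unbalanced Noise Is a Ratchet

We now solve Problem 3. Fix $\xi\in(0,1/2)$ and set $M=\lceil k^{1-\xi}\rceil$ and $L=\lceil k^{1+\xi}\rceil$. The chain has $L$ layers, and layer $\ell$ consists of $M$ pairs of states $(a_{\ell m},b_{\ell m})$. Thus $n=2LM\sim2k^2$. The transitions are as follows.

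- From $a_{\ell m}$, move to $b_{\ell m}$ with probability $1/2$. Otherwise make a *leftward* move to $b_{\ell-1,m'}$, with $m'$ uniform.
- From $b_{\ell m}$, hold with probability $1/2$ and move to $a_{\ell m}$ with probability $1/4$. Otherwise make a *rightward* move to $a_{\ell+1,m'}$, with $m'$ uniform.

At the ends, $b_{0,m'}$ means $a_{1,m'}$, and $a_{L+1,m'}$ means $b_{L,m'}$. The chain is reversible, with $\pi(a_{\ell m})=1/(3LM)$ and $\pi(b_{\ell m})=2/(3LM)$.

Give the $b$-states concentration $k$ and the $a$-states concentration $\theta k$. The mechanism of [1] is $\theta=1$, and the balanced mechanism is $\theta=1/2$. By Proposition 1(i), the latter is at least as Rényi private.

**Theorem 4.** Fix $\xi\in(0,1/2)$ and $\theta>0$, and let $k\to\infty$.

(i) If $\theta=1/2$, then $\mathrm E[\|\tilde\pi-\pi\|_1]=O(k^{\xi-1/2})$.

(ii) If $\theta\ne1/2$, then $\|\tilde\pi-\pi\|_1\to2$ in probability.

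*Proof of (i).* The conductance is $k/4$ within each pair and $k/(4M)$ along each leftward or rightward move. Call the $a$-states or the $b$-states of one layer a *column*. Any state can send a unit flow to the uniform distribution on some column with energy at most $4/k$. Moving a uniform distribution to the next column costs energy $4/(Mk)$.

Join any two states by three flows: into a column, along the columns, and out of a column. Thomson's principle [13, Ch. 9] and Cauchy–Schwarz give

$$\frac TK=\max_{x\ne y}\frac1{C_{xy}}\le\frac{24(1+L/M)}k=O(k^{2\xi-1}).$$

Now apply Theorem 3 with $V\le T$. □

*Proof of (ii).* The notation $\tilde O$ hides powers of $\log k$ and is uniform in $\ell$ and $m$.

*Step 1: Crossing a pair.* Each private row splits into independent factors:

- $X_{\ell m}\sim\mathrm{Beta}(\theta k/2,\theta k/2)$ is the probability of moving from $a_{\ell m}$ to $b_{\ell m}$.
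- $S_{\ell m}\sim\mathrm{Beta}(k/2,k/2)$ is the probability of holding at $b_{\ell m}$.
- $Y_{\ell m}\sim\mathrm{Beta}(k/4,k/4)$ is the probability of moving from $b_{\ell m}$ to $a_{\ell m}$, given no hold.
- $D^-_{\ell m}$ and $D^+_{\ell m}$ are the laws of the destination $m'$ of a leftward or rightward move. They are symmetric Dirichlet vectors with total concentrations $\theta k/2$ and $k/4$.

In the last layer, we sample a rightward move from a state to itself separately from a hold. This does not change the law of $\tilde P$.

A walker entering a pair at $a$ leaves rightward with probability $t^+$, and one entering at $b$ leaves leftward with probability $t^-$, where

$$t^+=\frac{X(1-Y)}{1-XY},\qquad t^-=\frac{Y(1-X)}{1-XY}.$$

Both lie in $[0,1]$, equal $1/3$ at $X=Y=1/2$, and are smooth near that point. Hence $\mathrm{Var}[t^\pm]=O(1/k)$. Expanding $(X-Y)/(1-XY)$ and using the Beta moments gives

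$$\mathrm E[t^+-t^-]=\sum_{j\ge0}\mathrm E[X^j]\,\mathrm E[Y^j]\,\frac j2\Big(\frac1{\theta k+j}-\frac1{k/2+j}\Big).$$

For large $k$, both moments are at most $6/((j+2)(j+3))$, and each tends to $2^{-j}$. By dominated convergence,

$$k\,\mathrm E[t^+-t^-]\to\tfrac29(\theta^{-1}-2)\ne0.\tag{12}$$

*Step 2: A likely event.* Let $G_j$ be independent Gamma variables with total shape $A$, and let $|c_j|\le w$. The sub-gamma bound [17, Sec. 2.4] states that

$$\Big|\sum_jc_j(G_j-\mathrm E G_j)\Big|\le w(\sqrt{2Az}+z)$$

with probability at least $1-2e^{-z}$. Write Dirichlet vectors as normalized Gamma vectors, take $z=\log^2k$, and use a union bound. With probability tending to $1$, the following hold.

(a) All $X,Y,S$ equal $\frac12+\tilde O(k^{-1/2})$, so all $t^\pm$ equal $\frac13+\tilde O(k^{-1/2})$.

(b) All entries of all $D^\pm$ equal $(1+\tilde O(k^{-\xi/2}))/M$.

(c) For $1<\ell<L$, the quantities

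$$\zeta^\pm_{\ell m}=\sum_{m'}D^\pm_{\ell\mp1,m}(m')\,t^\pm_{\ell m'}$$

differ from $\bar t^\pm_\ell=\frac1M\sum_{m'}t^\pm_{\ell m'}$ by $\tilde O(1/k)$.

For (c), condition on the $t^\pm_{\ell m'}$ and take $c_{m'}=t^\pm_{\ell m'}-\bar t^\pm_\ell$. These sum to zero and are $\tilde O(k^{-1/2})$ by (a).

*Step 3: Stationary fluxes.* Under $\tilde\pi$, let $u^+_{\ell m}$ and $u^-_{\ell m}$ be the fluxes entering the pair at $a_{\ell m}$ and $b_{\ell m}$ through leftward or rightward moves. Let $v^+_{\ell m}$ and $v^-_{\ell m}$ be the fluxes leaving it rightward and leftward. Stationarity at the two states gives

$$v^+=u^+t^++u^-(1-t^-),\qquad v^-=u^-t^-+u^+(1-t^+).$$

The net flux between adjacent layers is zero, and flux leaving at either end re-enters there. Hence there are $J_0,\dots,J_L>0$ with

$$\sum_mu^+_{\ell m}=\sum_mv^-_{\ell m}=J_{\ell-1},\qquad\sum_mu^-_{\ell m}=\sum_mv^+_{\ell m}=J_\ell.$$

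It follows that

$$\sum_mu^+_{\ell m}t^+_{\ell m}=\sum_mu^-_{\ell m}t^-_{\ell m}.\tag{13}$$

Work on the event of Step 2. Each normalized vector $(u^\pm_{\ell m})_m$ is a mixture of vectors $D^\pm$, so by (b) it is uniform up to relative error $\tilde O(k^{-\xi/2})$. By (a) and (13), $J_\ell/J_{\ell-1}=1+\tilde O(k^{-\xi/2})$. The vectors $(v^\pm_{\ell m})_m$ are then uniform up to the same relative error. Also,

$$\tilde\pi(a_{\ell m})=\frac{v^-_{\ell m}}{1-X_{\ell m}},\qquad\tilde\pi(b_{\ell m})=\frac{v^+_{\ell m}}{(1-S_{\ell m})(1-Y_{\ell m})},$$

so layer $\ell$ has mass $(6+o(1))J_\ell$.

For $1<\ell<L$, set $\Theta^\pm_\ell=\frac1M\sum_m\zeta^\pm_{\ell m}$. The left side of (13) equals $\sum_mv^+_{\ell-1,m}\zeta^+_{\ell m}$. By (c) and the near-uniformity of $v^+$, this is

$$J_{\ell-1}\big(\Theta^+_\ell+\tilde O(k^{-1-\xi/2})\big).$$

Likewise, the right side is $J_\ell(\Theta^-_\ell+\tilde O(k^{-1-\xi/2}))$. Put $\Delta_\ell=\Theta^+_\ell-\Theta^-_\ell$. Since $\Theta^\pm_\ell=\frac13+\tilde O(k^{-1/2})$,

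$$\log\frac{J_\ell}{J_{\ell-1}}=3\Delta_\ell+\tilde O(k^{-1/2})|\Delta_\ell|+\tilde O(k^{-1-\xi/2}).\tag{14}$$

*Step 4: Summing the drift.* The $\Delta_\ell$ depend on disjoint sets of factors, so without conditioning they are independent and identically distributed. Their mean is $\mathrm E[t^+-t^-]$.

Given the $t^\pm_{\ell m'}$, the $M$ variables $\zeta^\pm_{\ell m}$ are independent with mean $\bar t^\pm_\ell$. Their variance is at most the empirical variance of the $t^\pm_{\ell m'}$. Hence $\mathrm{Var}[\Theta_\ell^\pm]\le2\mathrm{Var}[t^\pm]/M$, and $\mathrm{Var}[\Delta_\ell]=O(1/(Mk))$.

Since $L/(Mk)\to0$, Kolmogorov's maximal inequality shows that all partial sums of the $\Delta_\ell$ are within $o(1)$ of their means, in probability. Moreover, $\sum_\ell\mathrm E|\Delta_\ell|=O(k^{3\xi/2})$, so the error terms in (14) sum to $o(k^\xi)$ in probability. The final ratio $J_L/J_{L-1}$ is $1+o(1)$. Using (12), we obtain, in probability,

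$$\max_{\ell\in[L]}\Big|\log\frac{J_\ell}{J_1}-\frac23(\theta^{-1}-2)\frac\ell k\Big|=o(k^\xi).$$

Recall that $L/k\sim k^\xi$, and fix $\delta\in(0,1)$. If $\theta>1/2$, then with probability tending to $1$ the layers beyond $\delta L$ have total $\tilde\pi$-mass at most $Le^{-ck^\xi}$, for some $c>0$. Their $\pi$-mass is at least $1-\delta$. If $\theta<1/2$, the same argument applies from the other end. Since $\delta$ is arbitrary, $\|\tilde\pi-\pi\|_1\to2$. □

By (a) and (b), every nonzero entry of $\tilde P$ in this example has vanishing relative error with high probability, for every fixed $\theta$. What separates the two cases is the drift (12), which has the same sign in every layer and disappears when the noise is balanced.

## VI. Conclusion

The accuracy of a private stationary distribution depends on how the noise is divided among the rows. Equal concentrations can move almost all of the stationary mass, while a noisier balanced choice keeps it in place. Under balance, each pair of states is controlled by a privatized two-state chain, and the total error is controlled by commute times.

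Two questions remain open. For nonreversible chains our bounds use the symmetrized chain, and we do not know whether the commute times of $P$ itself suffice. We also do not know how to attain (10) privately when $\pi$ is secret and adjacency is defined on the rows of $P$ rather than on counts.
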